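# How Far CoCoA's Subproblem Can Be Accelerated: Optimal Rates under Multiplicative Local Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoCoA framework of Smith et al. (2018) lets each machine solve a local subproblem to any fixed multiplicative accuracy $\Theta<1$, and guarantees a duality gap of $O(1/T)$ after $T$ rounds. We determine how far this rate can be improved if the subproblem and the accuracy requirement are kept and the coordination of the machines is redesigned. For bounded convex regularizers that separate over machines, the optimal exponent is
$$p^\star=2-\tfrac2\pi\arcsin\sqrt\Theta .$$
No deterministic coordinator beats $T^{-p^\star}$ on the lasso. Conversely, changing only the broadcast vector and a step size gives a duality gap of $T^{-p^\star+o(1)}$, for every smooth convex loss and every such regularizer, however non-smooth. When the loss is also non-smooth, a case that CoCoA does not cover, the optimal exponent is $p^\star/2$. Smoothing the regularizer removes the obstruction, so it is polynomially faster in the worst case than leaving the regularizer unchanged.

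## 1 Introduction

Distributed learning systems save communication by giving each machine a substantial local problem. These problems are rarely solved exactly, so a useful theory has to say how much local accuracy is needed and what a lack of it costs.

CoCoA (Smith et al., 2018) gives a simple answer. A machine may use any solver that removes a fraction $1-\Theta$ of the suboptimality of its subproblem. The rate is then $O(1/T)$, and $\Theta$ enters only through a factor $1/(1-\Theta)$. A bounded-support argument extends this guarantee to regularizers such as the $L_1$ norm without smoothing them.

The same subproblem appears in faster methods, including accelerated CoCoA⁺ (Ma et al., 2021), which converges at rate $O(1/T^2)$. Their analyses require local errors that tend to zero. Known communication lower bounds allow exact local computation and do not involve $\Theta$. For a fixed $\Theta>0$, this leaves the exponent of the best rate anywhere between 1 and 2.

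In this work we find that exponent. It lies strictly between the two for every $\Theta\in(0,1)$. For $\Theta=\frac14,\frac12,\frac34$ it equals $\frac53,\frac32,\frac43$.

### 1.1 Contributions

**Lower bound.** We construct lasso instances on which every deterministic method built from CoCoA's subproblem and its reduce step has error $\Omega(T^{-p^\star})$. This covers momentum, line searches, and warm-started ADMM with any penalty schedule. Two machines suffice, and the local solver is a fixed working-set method.

**Matching method.** We attain every exponent below $p^\star$ without changing the code run by the machines. The method allows arbitrary non-smooth regularizers, non-quadratic losses and randomized solvers, and it produces a duality gap certificate. The main difficulty is that the non-smooth term sits inside the inexact step. We handle it by comparing each local solution with an average of past *and future* iterates.

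**Non-smooth losses.** Smith et al. give no guarantee when the loss is non-smooth and the regularizer is not strongly convex. We obtain matching exponents $p^\star/2$ for this case.

**A case for smoothing.** A routine argument shows that a small quadratic term added to the regularizer restores the rate $\tilde O(T^{-2})$ for every $\Theta<1$. Together with the lower bound, this gives a polynomial separation between the smoothed and the unmodified lasso.

## 2 Background and Setup

### 2.1 Primal-Dual Setting

We consider the pair of objectives
$$\mathcal O_A(\alpha)=f(A\alpha)+g(\alpha),\qquad \mathcal O_B(w)=f^*(w)+g^*(-A^\top w).$$
Here $A$ has $m$ rows, $f$ is convex and $(1/\tau)$-smooth, and $g$ is closed and convex with $g(0)<\infty$. The duality gap $\mathcal O_A(\alpha)+\mathcal O_B(w)$ bounds the suboptimality of both $\alpha$ and $w$. We write $\alpha^\star$ for a minimizer of $\mathcal O_A$, and $G_0$ for the gap at $\alpha=0$, $w=\nabla f(0)$.

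### 2.2 Data Partitioning and Assumptions

The columns of $A$ are split into blocks $A_{[1]},\dots,A_{[K]}$, and $g(\alpha)=\sum_k g_k(\alpha_{[k]})$. Define the seminorm
$$|\alpha|^2:=K\sum_k\|A_{[k]}\alpha_{[k]}\|^2\ \ge\ \|A\alpha\|^2 .$$
A problem has *diameter at most $D$* if $\operatorname{dom}g$ is bounded and $|\alpha-\alpha'|\le D$ for all $\alpha,\alpha'\in\operatorname{dom}g$.

Given a *price* $w\in\mathbb R^m$, a *step* $\eta>0$ and a *base point* $\beta\in\operatorname{dom}g$, let
$$Q(\alpha):=\ell_w(\alpha)+\frac1{2\eta}|\alpha-\beta|^2,\qquad \ell_w(\alpha):=g(\alpha)+\langle w,A\alpha\rangle. \tag{1}$$
This function is a sum of $K$ local functions $Q_k$. Up to constants they are CoCoA's subproblems, with $\eta=K\tau/\sigma'$. We use the accuracy condition of Smith et al.

**Assumption 1 ($\Theta$-approximate solution).** Conditionally on the past, the reply $\alpha^+_{[k]}$ of each machine satisfies
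$$\mathbb E\,Q_k(\alpha^+_{[k]})\le\Theta\,Q_k(\beta_{[k]})+(1-\Theta)\min Q_k .$$

### 2.3 Drivers and Running Examples

**Definition 1 (Driver).** A driver knows $f$, $g$ and all parameters, but not the columns of $A$. Let $\alpha^{(0)}=0$. In round $t$, the driver broadcasts a price, a step, and coefficients that specify a base point in $\operatorname{dom}g\cap\operatorname{span}\{\alpha^{(0)},\dots,\alpha^{(t-1)}\}$. The machines compute a $\Theta$-approximate solution $\alpha^{(t)}$ of (1), and the driver receives the sum $v^{(t)}=A\alpha^{(t)}$. Its output is any point in the span of the replies. All its choices are arbitrary deterministic functions of what it has seen.

The lower bound remains valid if the driver is also shown $A^\top A$, the replies themselves, and $A^\top w$ for each broadcast price. It can then evaluate objectives and run line searches.

1. *CoCoA* uses $w=\nabla f(A\beta)$. Any aggregation parameter $\gamma$ is realized by the choice of the next base point.
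2. *Accelerated CoCoA⁺* uses the gradient at a combination of earlier replies as its price, with growing steps.
3. *Consensus ADMM* uses the last reply as base point, and computes its price from the sums by a proximal step on $f^*$ (Smith et al., 2018, Section 3.5; Wu and Wang, 2025). It is a driver when its local accuracy is measured from this warm start.

## 3 The Fractional CoCoA Method

### 3.1 The Method

The method has an order $p\in(1,2)$, an integer memory length $S\ge1$, and a constant $\varepsilon>0$. Set
$$a=p-1,\qquad d_j=\Big|\binom aj\Big|\Big(1-\frac1S\Big)^j\quad(j\ge1),\qquad \rho=\varepsilon\tau S^a,\qquad\eta=\varepsilon\rho .$$

> **Algorithm 1 (Fractional CoCoA).** Set $\alpha^{(0)}=0$, and $w^{(t)}=\nabla f(0)$ for $t\le0$. For $t=1,\dots,T$:
>
> 1. In parallel, compute a $\Theta$-approximate solution $\alpha^{(t)}$ of (1) with price $w^{(t-1)}$, step $\eta$ and base point $\alpha^{(t-1)}$.
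> 2. Reduce $v^{(t)}=A\alpha^{(t)}$.
> 3. Set
> $$w^{(t)}=\arg\min_w\ f^*(w)-\langle w,v^{(t)}\rangle+\frac\rho2\sum_{j\ge1}d_j\|w-w^{(t-j)}\|^2 .$$
>
> Return the averages $(\bar\alpha,\bar w)$ of the last $S$ iterates.

Steps 1 and 2 are those of CoCoA with $\gamma=1$. Step 3 is one proximal step on $f^*$, taken from a weighted average of earlier prices. It does not touch the data.

### 3.2 Interpretations

The weights $d_j$ define a damped discrete derivative of order $a$. At $p=1$ they vanish, and with $\varepsilon=1$ the iteration is CoCoA with $\sigma'=K$. At $p=2$ only $d_1$ survives, and step 3 is a proximal step from the previous price, as in ADMM. Intermediate orders trade speed for tolerance. The step $\eta$ grows like $S^{p-1}$, and we prove convergence whenever $\Theta<\sin^2(p\pi/2)$, which is equivalent to $p<p^\star$.

## 4 Convergence Analysis

Throughout, $\Theta\in[0,1)$, $q:=1-\Theta$ and $p^\star:=2-\frac2\pi\arcsin\sqrt\Theta$. Proofs are given in the appendices.

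### 4.1 Proof Strategy: Past and Future

For the lower bound, we give all machines the same Gram matrix. It is chosen so that merging all later features into one increases squared lengths by at most $1/q$. A $\Theta$-approximate solver can then work with one new feature per round. The components of the columns that create this geometry cancel in the reduce step, so the driver never sees them.

For the upper bound, we use that $\min Q\le Q(y)$ for every $y$, including points that depend on later iterates. We take $y$ to be a two-sided average of the trajectory, with heavy-tailed weights. Convexity then reduces the analysis to two inequalities about complex numbers. They can hold together when $p<p^\star$.

### 4.2 Lower Bound

The *prefix solver* minimizes $Q_k$ exactly over its first $j$ coordinates, where $j$ is the smallest index for which the result satisfies Assumption 1.

**Theorem 1.** *Let $K\ge2$, $T\ge1$, $m\ge7T+4$ and $D,\tau,L_f>0$, and let the machines use the prefix solver. For every driver there are problems of diameter at most $D$, with $g$ equal to $\lambda\|\cdot\|_1$ restricted to an $L_1$ ball on each machine, for which the output $\alpha$ after $T$ rounds satisfies the following.*

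*(a) For $f(v)=\frac1{2\tau}\|v-b\|^2$ and a suitable $\lambda>0$,*
$$\mathcal O_A(\alpha)-\mathcal O_A(\alpha^\star)\ \ge\ \frac{p^\star-1}{2048}\cdot\frac{D^2}{\tau\,(T+1)^{p^\star}} .$$
*The same bound holds if the balls are enlarged or removed, and then still $|\alpha^\star|\le D$.*

*(b) For $f(v)=L_f\|v-b\|$ and $\lambda=0$,*
$$\mathcal O_A(\alpha)-\mathcal O_A(\alpha^\star)\ \ge\ \frac{\sqrt{p^\star-1}}{40}\cdot\frac{L_fD}{(T+1)^{p^\star/2}} .$$

In particular, a driver can guarantee $O(D^2/(\tau T^2))$ from Assumption 1 only if $\Theta=O(1/\log^2T)$.

### 4.3 Rates for Smooth $f$

**Theorem 2.** *Let $1<p<p^\star$. There are constants $\varepsilon,C>0$, depending only on $p$ and $\Theta$, such that on every problem of diameter at most $D$, and for all $T\ge S$, Algorithm 1 satisfies*
$$\mathbb E\big[\mathcal O_A(\bar\alpha)+\mathcal O_B(\bar w)\big]\ \le\ C\Big(\frac{D^2}{\tau S^p}+S\,G_0\,e^{-2\varepsilon T/S}\Big).$$
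*Hence an expected gap $\epsilon$ is reached with $S=\lceil(2CD^2/(\tau\epsilon))^{1/p}\rceil$ and $T=O(S\log(2+SG_0/\epsilon))$.*

The instances in Theorem 1(a) have $G_0\le D^2/\tau$, so the two theorems match up to a factor $T^{o(1)}$.

### 4.4 Rates for Lipschitz $f$

**Corollary 3.** *Let $f$ be convex and $L_f$-Lipschitz, let the diameter be at most $D$, and let $1<p<p^\star$. Then a driver reaches an expected duality gap $\epsilon$ in $\tilde O\big(1+(L_fD/\epsilon)^{2/p}\big)$ rounds.*

Here $\tilde O$ hides logarithms of the parameters and of the initial gap.

### 4.5 Smoothing the Regularizer

**Proposition 4.** *Let $f$ be $(1/\tau)$-smooth, let $g$ have bounded sublevel sets, and let $|\alpha^\star|\le D$. Replace $g$ in the subproblems by $g+\frac\mu2|\cdot|^2$, where $\mu=\epsilon/D^2$, and let a deterministic solver satisfy Assumption 1. Then a driver reaches suboptimality $\epsilon$ for the original problem in*
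$$\tilde O\Big(\frac1{1-\Theta}\Big(1+\sqrt{D^2/(\tau\epsilon)}\Big)\Big)$$
*rounds.*

This modification changes the objective by at most $\epsilon/2$ at $\alpha^\star$. Its effect is on Assumption 1: repeated calls at one price now contract toward a point that does not move.

### 4.6 Convergence Cases

Table 1 summarizes the rates for fixed $\Theta$. Its last entry follows by smoothing $f$ in Proposition 4 as in the proof of Corollary 3.

| | Smooth $f$ | Lipschitz $f$ |
|---|---|---|
| CoCoA (Smith et al., 2018) | $T^{-1}$ | – |
| Best driver, $g$ unchanged (tight) | $T^{-p^\star+o(1)}$ | $T^{-p^\star/2+o(1)}$ |
| $g$ smoothed (upper bound) | $T^{-2+o(1)}$ | $T^{-1+o(1)}$ |

*Table 1: Error after $T$ rounds under Assumption 1.*

## 5 Applications

**Lasso.** Let $f(v)=\frac12\|v-b\|^2$ and $g=\lambda\|\cdot\|_1$, with columns of norm at most one. Every solution satisfies $\|\alpha^\star\|_1\le B:=f(0)/\lambda$. Imposing this bound on each machine gives $D\le2KB$. Step 3 becomes the explicit update
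$$w^{(t)}=\frac{v^{(t)}-b+\rho\sum_jd_jw^{(t-j)}}{1+\rho\sum_jd_j}.$$
After rescaling its columns, the instance of Appendix A has error at least $\frac{p^\star-1}{512}B^2(T+1)^{-p^\star}$. For fixed $K$, the exponent is therefore also tight in terms of $B$.

**Support vector machines.** Take the normalization of Smith et al.: an average of $L$-Lipschitz losses, unit-norm data and a balanced partition. Then $D\le2L$. Theorem 2 improves their $O(L^2/(\tau\epsilon(1-\Theta)))$ rounds to $\tilde O((L^2/(\tau\epsilon))^{1/p})$, with constants independent of $K$.

**Non-smooth losses with sparsity.** Corollary 3 applies to $L_1$-constrained hinge-loss classification, least absolute deviations and square-root regression, with the data distributed by feature.

## 6 Related Work

**Multiplicative accuracy.** Assumption 1 yields $O(1/T)$ rates in Ma et al. (2015), Smith et al. (2018), Karimireddy et al. (2018) and Lee and Wright (2019). We know of no earlier rate with a larger exponent for a method that uses subproblem (1) unchanged, once per round, at arbitrary fixed accuracy.

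**Inexact acceleration.** Schmidt et al. (2011), Rasch and Chambolle (2020) and Ma et al. (2021) use decreasing additive errors, as do Wu and Wang (2025) for ADMM. The relative criteria of Barré et al. (2023) require primal-dual information about the subproblem, which Assumption 1 does not supply. Proposition 4 combines known ideas, namely smoothing (Nesterov, 2005) and warm-started inner loops (Lin et al., 2015). We include it for comparison.

**Lower bounds.** Arjevani and Shamir (2015) and Chen et al. (2017) prove bounds of accelerated order, which do not depend on local accuracy. Knyazev and Lashuk (2007) show that variable preconditioning can reduce conjugate gradients to steepest descent. Vasin and Gasnikov (2026) use potential theory to study lower bounds under relative gradient errors. Rates governed by an angle are also familiar for Krylov methods (Beckermann et al., 2005), and we claim no novelty for such exponents on smooth quadratic problems. Our results concern inexact proximal steps with a general non-smooth term, accessed through a broadcast and a sum.

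**Techniques.** Lemma 5 is the classical bound on the angle between past and future for a power weight (Babenko, 1948; Helson and Szegő, 1960). We combine it with the resisting oracle of Nemirovski and Yudin (1983) and the simplex example used for sparse approximation (Jaggi, 2013). The two-sided average in the upper bound is a multiplier in the sense of Zames and Falb (1968); see Lessard et al. (2016) for such multipliers in optimization. Choosing a fractional order to keep a constant phase margin goes back to Bode (1945).

## 7 Discussion

With CoCoA's subproblem and accuracy condition held fixed, its $O(1/T)$ rate can be improved for every $\Theta<1$, and the exponent can be raised to $p^\star$ but no further. Local accuracy thus determines the exponent of the best method, although it affects only the constant in the guarantee for CoCoA.

The results have limits. The lower bound concerns deterministic drivers that send common instructions and receive a sum. It is not a bound on all distributed methods, as Proposition 4 shows. Its instances have $L_1$ balls or the whole space as domains, and we do not claim it for coordinate boxes such as the dual SVM. Algorithm 1 needs an upper bound on $\Theta$ and the proximal map of $f^*$, and our constants deteriorate as $p$ approaches $p^\star$. We have not settled whether the factor $T^{o(1)}$ can be removed.

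## Appendix A. Proof of the Lower Bound

### A.1 The Local Geometry

Let $n=2T+1$ and $d=1-p^\star/2\in[0,\frac12)$, so that $\cos^2(\pi d)=q$. For $x\in\mathbb R^n$, define
$$u_x(z)=\sum_{j=1}^nx_j(1+z+\dots+z^{j-1}),\qquad \mathcal E(x)=\frac2\pi\int_{-\pi}^{\pi}|u_x(e^{i\theta})|^2\,|1-e^{i\theta}|^{2d}\,d\theta .$$
Let $J_t$ be the map that keeps coordinates $1,\dots,t-1$, replaces $x_t$ by $\sum_{j\ge t}x_j$, and sets the later coordinates to zero. Then $\|J_tx\|_1\le\|x\|_1$, and $u_{J_tx}$ is the part of $u_x$ of degree less than $t$.

**Lemma 5.** $q\,\mathcal E(J_tx)\le\mathcal E(x)$.

*Proof.* Write $u_x=u'+u''$ with $u'=u_{J_tx}$, and let $\Phi(z)=(1-z)^{2d}$. This function is analytic in the unit disk and continuous on its closure, and $\operatorname{Re}\Phi\ge\cos(\pi d)|\Phi|$. On the unit circle, $\overline{u'}u''$ equals a polynomial without constant term, so $\int\overline{u'}u''\Phi\,d\theta=0$. Therefore
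$$\cos(\pi d)\int|u'|^2|\Phi|\ \le\ \operatorname{Re}\int\overline{u'}\,u_x\Phi\ \le\ \Big(\int|u'|^2|\Phi|\Big)^{1/2}\Big(\int|u_x|^2|\Phi|\Big)^{1/2}.$$
Squaring gives the claim. ∎

We need two more properties of $\mathcal E$. First, $(1-z)u_x=\sum_jx_j(1-z^j)$, and $|1-z|^2\le4|1-z|^{2d}$ on the unit circle. Parseval's identity gives $(\sum_jx_j)^2+\|x\|^2\le\mathcal E(x)$. Hence there is a matrix $Z\in\mathbb R^{n\times n}$ with
$$\mathcal E(x)=\Big(\sum_jx_j\Big)^2+\|x\|^2+\|Zx\|^2 .$$

Second, let $x$ be the $j$th coordinate vector. On $[0,\pi]$ we have $|1-e^{ij\theta}|\le\min(2,j\theta)$ and $|1-e^{i\theta}|\ge2\theta/\pi$. So
$$\mathcal E(x)\le\frac4\pi\Big(\frac\pi2\Big)^{p^\star}\int_0^\infty\min(4,j^2\theta^2)\,\theta^{-p^\star}d\theta=\frac{32}\pi\Big(\frac\pi4\Big)^{p^\star}j^{p^\star-1}\Big(\frac1{3-p^\star}+\frac1{p^\star-1}\Big).$$
This is at most $r^2:=\frac{32}{p^\star-1}(T+1)^{p^\star-1}$.

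### A.2 The Instance

Let $e_0,\dots,e_n\in\mathbb R^m$ and the columns of $U_1,U_2\in\mathbb R^{m\times n}$ be jointly orthonormal. Put $b=e_0$ and
$$A_{[k]}x=\sum_jx_j(e_0+e_j)+\cos\tfrac{2\pi k}K\,U_1Zx+\sin\tfrac{2\pi k}K\,U_2Zx .$$
Then $\|A_{[k]}x\|^2=\mathcal E(x)$ for every $k$, so each $Q_k$ is strictly convex and the prefix solver is well defined. If all machines hold the same vector $x$, the last two terms cancel in the sum, and
$$A\alpha=K\sum_jx_j(e_0+e_j). \tag{2}$$

Let $g_k(x)=\lambda\|x\|_1$ on the ball $\|x\|_1\le1/K$. Every column has norm at most $r$, so the diameter is at most $2r$. The next lemma holds for any radius, including an infinite one.

**Lemma 6.** *Suppose that all machines have the same base point $\beta\in\mathbb R^n$, supported on the first $t-1$ coordinates. Suppose also that the price is orthogonal to $e_t,\dots,e_n$ and to the columns of $U_1$ and $U_2$. Then all machines return the same vector, and it is supported on the first $t$ coordinates.*

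*Proof.* The functions $Q_k$ coincide, so the replies coincide. Let $\beta+\Delta$ minimize $Q_k$, and consider $y=\beta+qJ_t\Delta$. We compare the three terms of $Q_k$.

- Since $J_t\beta=\beta$, we have $y=\Theta\beta+qJ_t(\beta+\Delta)$. The map $J_t$ does not increase the $L_1$ norm, so $g_k(y)\le\Theta g_k(\beta)+q\,g_k(\beta+\Delta)$.
- Columns $t,\dots,n$ all have the same inner product with $w$, so $\langle w,A_{[k]}J_t\Delta\rangle=\langle w,A_{[k]}\Delta\rangle$.
- By Lemma 5, $\mathcal E(qJ_t\Delta)\le q\,\mathcal E(\Delta)$.

Adding these gives $Q_k(y)\le\Theta Q_k(\beta)+q\min Q_k$. The vector $y$ is supported on the first $t$ coordinates, so the prefix solver stops at some $j\le t$. ∎

### A.3 Proof of Theorem 1

Fix $e_0$ and choose the other vectors while running the driver. When it announces the price of round $t$, choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to all prices so far. After round $T$, choose the remaining orthonormal vectors to be orthogonal to $e_0,\dots,e_T$ and to all $T$ prices. This is possible because $m\ge3n+T+1$.

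By induction, Lemma 6 applies in each round. The vector $A^\top w$, the reply and the sum (2) in round $t$ depend only on choices already made. The matrix $A^\top A$ depends on none of the choices. So the transcript is exactly that of the driver on the final instance, and the output is supported on the first $T$ coordinates of each machine.

Let $\alpha$ be supported on the first $j$ coordinates of each machine, and let $s$ be the sum of all its entries. Projecting onto $e_0,\dots,e_j$ and using Cauchy–Schwarz gives
$$\|A\alpha-b\|^2\ge(1-s)^2+s^2/j,\qquad\|\alpha\|_1\ge s .$$
Both are equalities when $s\ge0$ is spread uniformly over the $Kj$ entries, and this point is feasible when $s\le1$.

For (a), take $\tau=1$ and $\lambda=\frac12$. The smallest objective value on this support is
$$\min_s\Big[\tfrac12(1-s)^2+\tfrac{s^2}{2j}+\tfrac s2\Big]=\tfrac38+\tfrac1{8(j+1)},$$
attained at some $s\in(0,\frac12)$. Comparing $j=T$ with $j=n$ shows that the error is at least $\frac1{16(T+1)}$. This is the stated bound for $D=2r$. The argument does not use the balls except for feasibility, so they may be enlarged or removed. In this instance $f(0)/\lambda=1$ and $G_0=\frac12$.

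For (b), take $L_f=1$ and $\lambda=0$. The smallest value on this support is $(j+1)^{-1/2}$, attained at $s=j/(j+1)$. The error is at least $(1-2^{-1/2})(T+1)^{-1/2}$, which exceeds the stated bound for $D=2r$.

Other values of $D$, $\tau$ and $L_f$ follow by scaling $A$, $b$ and the objective, which does not affect Lemma 6. ∎

## Appendix B. Convergence Proofs

In this appendix time is a subscript, $\nu=1/S$ and $\delta=\varepsilon\nu$. The positive constants $c,C$, and those hidden by $O(\cdot)$, depend only on $p$ and $\Theta$. They are independent of $\varepsilon$, which is assumed small and is fixed in the last step.

### B.1 Normalization

Multiplying $f$ and $g$ by $\tau$ reduces the claim to $\tau=1$. Let $v^\star=A\alpha^\star$ and $w^\star=\nabla f(v^\star)$. Replace $f$ and $g$ by
$$f(v+v^\star)-f(v^\star)-\langle w^\star,v\rangle\quad\text{and}\quad g(\alpha+\alpha^\star)-g(\alpha^\star)+\langle w^\star,A\alpha\rangle .$$
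This translates the iterates and preserves duality gaps. We may therefore assume that
$$f\ge f(0)=0,\qquad g\ge g(0)=0,\qquad |\alpha|\le D\ \text{ on }\operatorname{dom}g .$$
It follows that $\mathcal O_A,\mathcal O_B\ge0$ and $f(x)\ge\frac12\|\nabla f(x)\|^2$.

Extend the run to all $t\in\mathbb Z$ by setting $\alpha_t=\alpha_0$ for $t<0$ and continuing after time $T$ with exact local solves. Define
$$r_t=\rho\sum_{j\ge1}d_j(w_t-w_{t-j}),\qquad x_t=v_t-r_t,\qquad V_t=f(x_t)+g(\alpha_t).$$
The optimality condition of step 3 and the initialization give $w_t=\nabla f(x_t)$ for every $t$. Consequently,
$$\|w_t\|^2\le2V_t,\qquad \mathcal O_A(\alpha_t)\le V_t+\langle w_t,r_t\rangle+\tfrac12\|r_t\|^2\le2V_t+\|r_t\|^2. \tag{3}$$

We claim that $\|w_t\|\le D$ for all $t$. This holds for $t\le0$. At a first violation we would have $\langle w_t,r_t\rangle\ge0$, and cocoercivity would give $\|w_t\|^2\le\langle w_t,x_t\rangle\le\langle w_t,v_t\rangle\le D\|w_t\|$, a contradiction.

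Let $Q_t$ be the subproblem with price $w_t$ and base point $\alpha_t$. For $t\ge T$, the inequality $Q_t(\alpha_{t+1})\le Q_t(0)$ bounds $g(\alpha_{t+1})$. Thus all sequences below are bounded on almost every run, and all sums converge absolutely. Put
$$\xi_t=Q_t(\alpha_{t+1})-\Theta Q_t(\alpha_t)-q\min Q_t .$$
For $t<0$ we have $\xi_t\le\ell_{w_0}(\alpha_0)-\min\ell_{w_0}=G_0$. For $t\ge T$ we have $\xi_t\le0$. For $0\le t<T$, Assumption 1 gives $\mathbb Eg(\alpha_{t+1})<\infty$ by induction, and then $\mathbb E\xi_t\le0$.

### B.2 A Weighted Parseval Inequality

A Laurent series $\phi(z)=\sum_j\phi_jz^j$ acts on sequences by $(\phi u)_t=\sum_j\phi_ju_{t+j}$. Write $\partial=z-1$, and let
$$\chi_t=\frac1{\cosh(2\delta(t-T))},\qquad\langle u,u'\rangle_\chi=\sum_t\chi_t\langle u_t,u_t'\rangle,\qquad\mathbb A=\{e^{-2\delta}\le|z|\le e^{2\delta}\}.$$
For sequences in the space of $\alpha$, the norm $\|\cdot\|_\chi$ is built from $|\cdot|$.

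**Lemma 7.** *Let $\phi$ and $\psi$ have real coefficients and converge absolutely on $\mathbb A$, and suppose that $\operatorname{Re}\phi\ge|\psi|^2$ there. Then $\langle u,\phi u\rangle_\chi\ge\|\psi u\|_\chi^2$ whenever $\|u\|_\chi<\infty$.*

*Proof.* The series $\check\phi(z)=\phi(1/z)$ and $\check\psi(z)=\psi(1/z)$ satisfy the same hypothesis. For each of the two weights $e^{\pm2\delta t}$, Parseval's identity on a circle $|z|=e^{\mp\delta}$ gives
$$2\langle y,\check\psi y'\rangle\le\langle y,\check\phi y\rangle+\|y'\|^2 .$$
The weight $1/\chi_t$ is a positive combination of these two, so the inequality holds for it as well. Substitute $y=\chi u$ and $y'=\chi u'$. Reindexing the sums gives $2\langle\psi u,u'\rangle_\chi\le\langle u,\phi u\rangle_\chi+\|u'\|_\chi^2$. Finally take $u'=\psi u$, which has finite norm because $\chi_t\le e^{2\delta|j|}\chi_{t+j}$. ∎

### B.3 The Averaging Operator

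Since $1<p<p^\star$, we can fix $h$ and $h_1$ with
$$-\cos(p\pi/2)<h<h_1<\sqrt q .$$
Using principal branches, define
$$P=1-(1-\nu)z^{-1},\qquad F=1-(1-\nu)z,\qquad H=P^{1-p/2}F^{p/2},$$
$$R=(1+hH/q)^{-1},\qquad N=q(1-R)=hHR,\qquad M=\partial+N=z-\Theta-qR .$$
Also set $\kappa=N(1)$, $\Gamma=2-z-z^{-1}$, $B=1+2/\cos(a\pi/2)$ and $\Psi=\rho(P^a-\nu^a)$. The binomial series shows that $r=\Psi w$.

**Lemma 8.** *These series converge absolutely on $\mathbb A$, and the following hold.*

1. *$R$ has nonnegative coefficients with sum $1-\kappa/q$. Moreover, $c\nu\le\kappa\le\nu$ and $N(e^{\pm2\delta})\ge c\nu$.*
2. *$|N/F|\le h_1$ on $\mathbb A$.*
3. *$\operatorname{Re}[(M+B\Gamma)\Psi]+C\varepsilon\nu\ge c\rho|z-1|^2+c\nu|\Psi|^2$ on $\mathbb A$.*

*Proof.* On $\mathbb A$ we have $\operatorname{Re}P,\operatorname{Re}F\ge\nu/2$ and $|P|\le3$. Also $|F-\overline P|\le2\sinh(2\delta)\le10\varepsilon|P|$. Therefore
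$$\operatorname{Re}H\ge0,\qquad|H|=(1+O(\varepsilon))|P|,\qquad HP^a=(PF)^{p/2}=(1+O(\varepsilon))|P|^p. \tag{4}$$

*Part 1.* For $0<s<1$, write $(1-x)^s=1-\sum_{j\ge1}c_j(s)x^j$. The numbers $c_j(s)$ are positive, decrease in $j$, and sum to one. For $k\ge1$, the coefficient of $z^k$ in $H$ is
$$(1-\nu)^k\Big(-c_k(p/2)+\sum_{j\ge1}c_j(1-p/2)\,c_{j+k}(p/2)\,(1-\nu)^{2j}\Big)\le0 .$$
The same argument applies to $z^{-k}$. So $H=H_0-H'$, where $H_0$ is a constant and $H'$ has nonnegative coefficients.

At positive real points of $\mathbb A$ we have $H\ge\nu/2$. Hence the expansion of $R$ as a geometric series in $hH'/(q+hH_0)$ converges at those points. Its coefficients are nonnegative, so it converges absolutely on $\mathbb A$. The remaining bounds follow from $H(1)=\nu$ and the fact that $N=hH/(1+hH/q)$ increases with $H>0$.

*Part 2.* Since $\operatorname{Re}H\ge0$, we have $|R|\le1$. Thus $|N|\le h|H|\le h(1+O(\varepsilon))|F|\le h_1|F|$.

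*Part 3.* We have $1-z^{-1}=P+O(\nu)$ and $1-z=\overline P+O(\nu)$. Their product is $\Gamma$, so $\Gamma=|P|^2+O(\nu)$. Also $\partial=1-z^{-1}-\Gamma$, and $|N-hH|\le(h^2/q)|H|^2\le2|P|^2$. Hence
$$W:=M+B\Gamma=P+hH+(B-1)|P|^2+(N-hH)+O(\nu).$$
Use (4), together with $\operatorname{Re}P^s\ge\cos(s\pi/2)|P|^s$ for $s=a$ and $s=p$. This gives
$$\operatorname{Re}(WP^a)\ge\big(\cos\tfrac{p\pi}2+h-O(\varepsilon)\big)|P|^p+\big((B-1)\cos\tfrac{a\pi}2-2\big)|P|^{p+1}-C\nu|P|^a .$$
The first coefficient is at least $c$ by the choice of $h$, and the second is zero by the choice of $B$. Since $|W|\le C|P|$, Young's inequality yields
$$\operatorname{Re}(W\Psi)\ge\rho\big(c|P|^p-C\nu|P|^a-C\nu^a|P|\big)\ge c\rho|P|^p-C\rho\nu^p,$$
where $\rho\nu^p=\varepsilon\nu$. Finally, $\nu\le2|P|\le6$ implies both $|z-1|^2\le C|P|^p$ and
$$\nu|\Psi|^2\le C\varepsilon\rho\,\nu^{1-a}|P|^{2a}\le C\rho|P|^p .$$
Combining the last three inequalities proves part 3. ∎

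### B.4 Relating Subproblem Approximation to Global Progress

Let $\hat\alpha_t$ minimize $\ell_{w_t}$.

**Lemma 9.** *For every $t\in\mathbb Z$,*
$$(MV)_t+\kappa\,\mathcal O_B(w_t)+\langle w_t,(Mr)_t\rangle-B\langle(\partial w)_t,(\partial x)_t\rangle+\frac{|(\partial\alpha)_t|^2}{2\eta}\ \le\ \frac{|(N\alpha)_t-\kappa\hat\alpha_t|^2}{2\eta q}+\xi_t .$$

*Proof.* By Lemma 8(1), the point $y_t=(R\alpha)_t+(\kappa/q)\hat\alpha_t$ is a convex combination of $\hat\alpha_t$ and the iterates. It satisfies $q(y_t-\alpha_t)=\kappa\hat\alpha_t-(N\alpha)_t$. Insert $\min Q_t\le Q_t(y_t)$ into the definition of $\xi_t$, apply Jensen's inequality to $g(y_t)$, and use $\ell_{w_t}(\hat\alpha_t)=-g^*(-A^\top w_t)$. This gives
$$\sum_jM_j\,g(\alpha_{t+j})+\langle w_t,(Mv)_t\rangle+\kappa g^*(-A^\top w_t)+\frac{|(\partial\alpha)_t|^2}{2\eta}\le\frac{|(N\alpha)_t-\kappa\hat\alpha_t|^2}{2\eta q}+\xi_t. \tag{5}$$

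Next let $\varphi_t(x)=f(x)+f^*(w_t)-\langle w_t,x\rangle$. This function is nonnegative and vanishes at $x_t$. By convexity, $\varphi_t(x_{t+1})\le\langle(\partial w)_t,(\partial x)_t\rangle$. Since $M=z-\Theta-qR$ and $M(1)=\kappa$,
$$\langle w_t,(Mx)_t\rangle=\sum_jM_jf(x_{t+j})+\kappa f^*(w_t)-\varphi_t(x_{t+1})+q\sum_jR_j\varphi_t(x_{t+j}).$$
The last sum is nonnegative, and $\varphi_t(x_{t+1})\le B\langle(\partial w)_t,(\partial x)_t\rangle$ because $B\ge1$. Substituting $v=x+r$ in (5) completes the proof. ∎

### B.5 Proof of Theorem 2

Multiply Lemma 9 by $\chi_t$ and sum over $t$. Write $\Sigma=\sum_t\chi_t\le C/\delta$. We estimate four groups of terms.

*Objective values.* For each $s$ there is a $\theta\in[0,1]$ such that, for all $j$,
$$\frac{\chi_{s-j}}{\chi_s}=\frac1{\theta e^{-2\delta j}+(1-\theta)e^{2\delta j}}\le\theta e^{2\delta j}+(1-\theta)e^{-2\delta j}.$$
Also $\chi_{s-1}\ge(1-2\delta)\chi_s$. By Lemma 8(1), the coefficient of $V_s$ in $\sum_t\chi_t(MV)_t$ is
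$$\chi_{s-1}-\Theta\chi_s-q\sum_jR_j\chi_{s-j}\ \ge\ \Big(\min_\pm N(e^{\pm2\delta})-2\delta\Big)\chi_s\ \ge\ c\nu\chi_s .$$
So the first two terms of Lemma 9 contribute at least $c\nu\sum_t\chi_t(V_t+\mathcal O_B(w_t))$.

*Local movement.* We have $F=\nu-(1-\nu)\partial$. Apply Lemma 7 to the sequence $F\alpha$, with $\phi=h_1^2$ and $\psi=N/F$. By Lemma 8(2),
$$\|N\alpha-\kappa\hat\alpha\|_\chi\le h_1\|\partial\alpha\|_\chi+2\nu D\sqrt\Sigma .$$
Since $h_1^2<q$, there is a constant $c_1>0$ with
$$\frac{\|\partial\alpha\|_\chi^2}{2\eta}-\frac{\|N\alpha-\kappa\hat\alpha\|_\chi^2}{2\eta q}\ \ge\ \frac{c_1}\eta\|\partial\alpha\|_\chi^2-\frac{C\nu^2D^2\Sigma}\eta .$$

*Cross terms.* Split $-\partial x=\partial r-\partial v$. Using $\|\partial v\|_\chi\le\|\partial\alpha\|_\chi$ and $\eta=\varepsilon\rho$,
$$B\langle\partial w,\partial v\rangle_\chi\le\frac{c_1}\eta\|\partial\alpha\|_\chi^2+C\varepsilon\rho\|\partial w\|_\chi^2 .$$
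Summation by parts and the bound $|\chi_{t-1}-\chi_t|\le3\delta\chi_t$ give
$$\langle\partial w,\partial r\rangle_\chi=\langle w,\Gamma r\rangle_\chi+\sum_t(\chi_{t-1}-\chi_t)\langle w_t,r_t-r_{t-1}\rangle\ \ge\ \langle w,\Gamma r\rangle_\chi-C\varepsilon\nu\big(\|w\|_\chi^2+\|r\|_\chi^2\big).$$

*Prices.* What remains is $\langle w,(M+B\Gamma)\Psi w\rangle_\chi$. Apply Lemma 7 once for each term on the right of Lemma 8(3), and average the two results:
$$\langle w,(M+B\Gamma)\Psi w\rangle_\chi\ge c\rho\|\partial w\|_\chi^2+c\nu\|r\|_\chi^2-C\varepsilon\nu\|w\|_\chi^2 .$$

Adding the four estimates, and using $\|w_t\|^2\le2V_t$, we obtain
$$(c-C\varepsilon)\Big[\nu\sum_t\chi_t\big(V_t+\mathcal O_B(w_t)+\|r_t\|^2\big)+\rho\|\partial w\|_\chi^2\Big]\le\frac{C\nu^2D^2\Sigma}\eta+\sum_t\chi_t\xi_t .$$

Now fix $\varepsilon$ so that $c-C\varepsilon\ge c/2$, and absorb it into the constants. We have $\eta=\varepsilon^2\nu^{1-p}$, $\Sigma\le CS$, and $\sum_{t<0}\chi_t\le e^{-2\delta T}/\delta$. Taking expectations and using (3) gives
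$$\frac1S\,\mathbb E\sum_t\chi_t\big(\mathcal O_A(\alpha_t)+\mathcal O_B(w_t)\big)\le C\big(D^2S^{-p}+SG_0e^{-2\varepsilon T/S}\big).$$
Every summand is nonnegative, and $\chi_t\ge\frac12$ for $T-S<t\le T$. Convexity of $\mathcal O_A$ and of $\mathcal O_B$ now gives the bound for $(\bar\alpha,\bar w)$. ∎

### B.6 Proof of Corollary 3

Let $f_\tau=(f^*+\frac\tau2\|\cdot\|^2)^*$, which is $(1/\tau)$-smooth. The domain of $f^*$ lies in the ball of radius $L_f$, so $f\le f_\tau+\tau L_f^2/2$. Also $f^*\le f_\tau^*$. The duality gap for $f$ therefore exceeds the gap for $f_\tau$ by at most $\tau L_f^2/2$. Take $\tau=\epsilon/L_f^2$ and apply Theorem 2 to $f_\tau$ with accuracy $\epsilon/2$. Only step 3 of Algorithm 1 uses $f_\tau$, so $g$ and the local solvers are unchanged. ∎

## Appendix C. Proof of Proposition 4

All objects here refer to the smoothed problem. Let $\alpha(w)$ minimize $\ell_w$, and put $e_w(\alpha)=\ell_w(\alpha)-\min\ell_w$. Strong convexity gives $e_w(\alpha)\ge\frac\mu2|\alpha-\alpha(w)|^2$. Using this at both $\alpha$ and $\alpha(w')$, together with Young's inequality, gives
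$$e_{w'}(\alpha)\le2e_w(\alpha)+\|w-w'\|^2/\mu. \tag{6}$$

Take $\eta=1/\mu$. Evaluating $Q$ at the midpoint of $\beta$ and $\alpha(w)$ shows that $\min Q\le\ell_w(\beta)-\frac12e_w(\beta)$. By Assumption 1, each round at a fixed price therefore multiplies $e_w$ by at most $1-q/2$.

Write $\mathcal O_B$ as the sum of $\frac\tau2\|w\|^2-\min\ell_w$ and the convex function $f^*-\frac\tau2\|\cdot\|^2$. The first term is $\tau$-strongly convex, and its gradient $\tau w-A\alpha(w)$ is $(\tau+1/\mu)$-Lipschitz. Put $\gamma=\mu\tau/(1+\mu\tau)$.

We use Proposition 4 of Schmidt et al. (2011). With exact proximal steps and gradient errors of norm at most $\zeta$, it bounds the suboptimality of the accelerated proximal gradient method after $i$ steps by
$$4(1-\sqrt\gamma)^i\Delta_0+\frac{16\zeta^2}{\tau\gamma},$$
where $\Delta_0$ is the initial suboptimality.

Take $\zeta$ inverse polynomial in the parameters. By strong convexity, all query points stay within polynomial distance of the minimizer $w^\star$ of $\mathcal O_B$. By (6) and the contraction above, each gradient then costs $\tilde O(1/q)$ rounds. After $\tilde O(\gamma^{-1/2})$ steps, $\|w-w^\star\|$ is below any prescribed inverse polynomial.

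A final $\tilde O(1/q)$ rounds at this price make $e_w(\alpha)$ equally small, and by (6) also $e_{w^\star}(\alpha)$. Smoothness of $f$ gives
$$\mathcal O_A(\alpha)-\min\mathcal O_A\le\Big(1+\frac1{\mu\tau}\Big)e_{w^\star}(\alpha),$$
which we make at most $\epsilon/2$. Smoothing raises the optimal value by at most $\mu D^2/2=\epsilon/2$ and never lowers the objective. So $\alpha$ is $\epsilon$-optimal for the original problem. ∎
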